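# EFFICIENT BYZANTINE-RESILIENT VERTICAL FEDERATED LEARNING: AN OPTIMAL FACTOR FOUR FOR LEAST SQUARES, AND NO FACTOR FOR LOGISTIC REGRESSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical federated learning (FL), every prediction is assembled from the messages of the clients, so a Byzantine client can attack both training and inference. This paper determines what a polynomial-time server can guarantee when the regular data are bounded and i.i.d. but otherwise arbitrary. For least squares, we give a dual method that tolerates any unknown number $B$ of Byzantine clients. With $N$ training and $N$ test samples, its test error is at most four times the risk of the regular clients after the worst $B$ of them are deleted, plus a dimension-free term of order $N^{-1/2}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time method improves either the factor $4$ or the exponent $1/2$. Under the same assumption, logistic regression admits no such guarantee. Every polynomial-time method can be forced to misclassify almost a third of the test samples while the benchmark risk tends to zero.

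***Index Terms*—** Vertical federated learning, Byzantine resilience, dual methods, hardness of approximation

## 1. INTRODUCTION

Vertical federated learning (FL) allows organizations that hold different features of the same samples to fit a joint model [1]. Each client keeps one block of the model, and a server combines their partial predictions. Some clients may be Byzantine and send arbitrary messages.

Yuan, Wu and Ling [2] formulated Byzantine-resilient vertical FL, with least squares and logistic regression as their two examples. They observed that the dual objective has one term per client, and applied a robust consensus method to it. With $B$ Byzantine clients and $N$ samples, the regular model blocks approach their optimum up to a squared error $O(B^2N)$.

Even exact regular blocks would not give the server a prediction, because it does not know which partial predictions to add. A Byzantine client can look useful throughout training and then lie on the test samples. Ordinary outlier removal does not apply, since regular clients hold different features and need not send similar messages.

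We therefore ask how well an efficient server can *predict* when both stages are attacked. Our contributions are the following.

- For least squares, we give a dual method whose test error is within a factor $4$ of the risk after deleting $B$ regular clients, up to a term of order $N^{-1/2}$. It needs no honest majority, no knowledge of $B$, and no similarity, independence or rank condition on the features. Without Byzantine clients, its factor is $1$ (Theorem 1).
- We prove that the factor $4$ and the exponent $1/2$ are both optimal in polynomial time, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. This holds even if the benchmark deletes any constant multiple of $B$ clients (Theorem 2).
- Under the same assumption, we prove that logistic regression admits no constant factor, with any polynomial number of samples (Theorem 3).

**Related work.** Provable defenses for vertical FL, such as feature purification at inference [3] and low-rank repair during training [4], assume that benign embeddings have low-dimensional structure. Without such structure, one can compare all large subsets of clients, as in approximate Byzantine optimization [5] and enclosing-ball aggregation [6]. This takes exponential time. Anilkumar et al. [7] characterize the functions of correlated sources that can be computed robustly, for a known distribution on finite alphabets. Our benchmark is related to learning under feature deletion [8], but it allows the model to be refitted after the deletion. We know of no earlier polynomial-time method with a constant-factor guarantee for arbitrary feature distributions in our setting.

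Several ingredients have precedents. Unlabeled test data are used to locate shifted features in [9], and comparing training and test moments is central to [10]. Moment constraints on unknown test labels appear in [11]. Expelling a pair that must contain a corrupt party is the player elimination of [12], and our update is a generalized conditional gradient step [13]. The new point is that, for least squares, any failure to reach a global dual certificate exposes an inconsistent client or *pair* of clients. Statistical lower bounds from worst-case hardness were obtained for other problems in [14, 15]. Ours start from the exact-cover gap of [16], as used for linear equations in [17].

## 2. PROBLEM FORMULATION

**Notation.** For $a,b\in\mathbb R^N$, let $\langle a,b\rangle_N=a^Tb/N$ and $\|a\|_N^2=\langle a,a\rangle_N$. A norm without a subscript is the Euclidean or operator norm.

**Vertical FL with training and inference.** The $M$ clients are divided into a regular set $\mathcal R$ and a Byzantine set $\mathcal B$ of size $B$. This division is fixed before the data are drawn and is unknown to the server. Client $m$ holds training features $X_m\in\mathbb R^{d_m\times N}$ and test features $X'_m\in\mathbb R^{d_m\times N}$, and $d=\sum_m d_m$. We write $X^Tw=\sum_mX_m^Tw_m$.

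All parties know the training labels $y\in\mathbb R^N$. The server must output an estimate $u\in\mathbb R^N$ of the test labels $y'$. Byzantine clients may collude, may know all the data including $y'$, and may send arbitrary messages in every round.

**Assumption 1** (BOUNDED I.I.D. DATA). *The regular features and the labels of the $2N$ samples are independent copies of a random pair $(\mathsf x,\mathsf y)$ with $|\mathsf y|\le1$ and $\|\mathsf x_m\|^2\le 1/M$ for all $m\in\mathcal R$.*

**Deletion benchmark.** Let $\mathcal L(w)=\mathbb E(\mathsf y-\mathsf x^Tw)^2$, and define

$$
\mathrm{OPT}_r(\Lambda)=\max_{\mathcal T\subseteq\mathcal R,\ |\mathcal T|\le r}\ \min\big\{\mathcal L(w):\ \|w\|\le\Lambda,\ w\text{ supported on }\mathcal R\setminus\mathcal T\big\}. \tag{1}
$$

For labels in $\{\pm1\}$, define $\mathrm{OPT}^{\log}_r(\Lambda)$ in the same way with the risk $\mathbb E\ln(1+e^{-\mathsf y\mathsf x^Tw})$.

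**Remark 1** ($B$ DELETIONS ARE NECESSARY). Let $M=2B$, let $\mathsf y$ be a uniform sign, and give every client the feature $\mathsf y/\sqrt M$. Suppose the Byzantine clients negate their test features. Exchanging $\mathcal R$ with $\mathcal B$ and negating $y'$ leaves the server's view unchanged. Every method therefore has expected squared error at least $1$ in one of the two cases, whereas $\mathrm{OPT}_{B-1}(\sqrt M)=0$.

## 3. DUAL METHOD WITH PAIRWISE TESTS

### 3.1. Prediction in the dual domain

In [2], client $m$ contributes a multiple of $\|X_m\theta\|^2$ to the dual objective. We evaluate this term on both batches together, at $\theta=(y,-u)$. It then measures whether $u$ correlates with the client's test features as $y$ does with its training features.

Fix $\rho\in(0,1]$. A *message* is a triple $\tau=(z,z',q)\in\mathbb R^N\times\mathbb R^N\times[0,\infty)$. Its *score* at the current prediction $u$ is

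$$
F(\tau)=2\langle y,z\rangle_N-2\langle u,z'\rangle_N-\rho q .
$$

A local model $v$ of client $m$ defines the message $\tau_m(v)=(X_m^Tv,\,X_m'^Tv,\,\|v\|^2)$. Completing the square gives

$$
F(\tau_m(v))=\rho\|\hat w_m\|^2-\rho\|v-\hat w_m\|^2,\qquad \hat w_m:=\frac{X_my-X'_mu}{\rho N}. \tag{2}
$$

A regular client answers $u$ with its best message $\hat\tau_m=\tau_m(\hat w_m)$.

### 3.2. Tests performed by the server

The server keeps an active set $\mathcal A$, a running average $\tau_m=(z_m,z'_m,q_m)$ of each active client's messages, and the prediction $u=\sum_{m\in\mathcal A}z'_m$. A new message $\hat\tau_m=(\hat z_m,\hat z'_m,\hat q_m)$ must pass the *individual test*

$$
F(\hat\tau_m)\ge0,\qquad F(\hat\tau_m)-F(\tau_m)\ge\rho M\|\hat z'_m-z'_m\|_N^2. \tag{3}
$$

Missing or malformed messages fail this test. For all $m,j\in\mathcal A$, including $m=j$, the averages must pass the *pair test*

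$$
\langle z_m,z_j\rangle_N-\langle z'_m,z'_j\rangle_N\le\frac{\rho\,(q_m+q_j)}{2M}. \tag{4}
$$

The prediction is accepted only if it satisfies the *certificate*

$$
\|u\|_N^2+\sum_{m\in\mathcal A}F(\hat\tau_m)\le\|y\|_N^2+\rho. \tag{5}
$$

### 3.3. The method

---
**Algorithm 1** Dual Method with Pairwise Tests

**Central server.** Set $K=\lceil(4/\rho)\ln(2/\rho)\rceil$ and make all clients active. At the start of each phase, set every $\tau_m$ to zero. In round $k=0,1,\dots$ of the phase:

1. Broadcast $u=\sum_{m\in\mathcal A}z'_m$ and collect the messages $\hat\tau_m$.
2. If some client fails (3), expel it and start a new phase.
3. If $k\ge K$ and (5) holds, output $u$ and stop.
4. Set $\tau_m\leftarrow\tau_m+\frac\rho2(\hat\tau_m-\tau_m)$ for all $m\in\mathcal A$.
5. If some pair fails (4), expel one such pair and start a new phase.

**Regular client $m$.** On receiving $u$, send $\tau_m(\hat w_m)$, with $\hat w_m$ given by (2).

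---

In each round, client $m$ sends $2N+1$ numbers and performs $O(Nd_m)$ operations. The server performs $O(M^2N)$ operations. The messages depend only on inner products of local features, so each client may also use its own kernel.

## 4. PERFORMANCE ANALYSIS

**Proof highlights.** The certificate places $u$ close to every good model of the surviving regular clients. Byzantine scores are nonnegative, so they can only make the certificate harder to meet. While it is not met, a dual value increases at a guaranteed rate. That value cannot exceed $\|y\|_N^2$ unless some pair fails (4), because a quadratic form is a sum over pairs.

**Theoretical results.**

**Theorem 1.** *Suppose Assumption 1 holds, $\delta\in(0,1)$, and*

$$
\frac{2\big(1+\sqrt{2\ln(4M^2/\delta)}\big)}{\sqrt N}\le\rho\le1 .
$$

*With probability at least $1-\delta$, the following holds for every Byzantine strategy. Algorithm 1 stops within $2K(B+1)$ rounds, and for every $\Lambda\ge0$,*

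$$
\|u-y'\|_N^2\le4\,\mathrm{OPT}_B(\Lambda)+8\rho(1+\Lambda^2). \tag{6}
$$

*If $B=0$, then (6) holds with $1$ in place of $4$.*

Our lower bounds apply to a more powerful server. An *efficient predictor* is a randomized polynomial-time algorithm that receives $\Lambda$, an upper bound $B$ on $|\mathcal B|$, the training labels, and all features of both batches, with the Byzantine features possibly forged. It can simulate any polynomial-time protocol in which the Byzantine clients follow the rules on forged features. It *guarantees* a bound if the bound holds with probability at least $2/3$ for every rational instance satisfying Assumption 1 and every forgery.

**Theorem 2.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For any integer $c\ge1$ and any $\eta\in(0,1/3)$, no efficient predictor guarantees either of the bounds*

$$
\|u-y'\|_N^2\le(4-\eta)\,\mathrm{OPT}_{cB}(\Lambda)+(d+\Lambda)^cN^{-\eta}, \tag{7}
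$$

$$
\|u-y'\|_N^2\le(d+\Lambda)^c\big(\mathrm{OPT}_{cB}(\Lambda)+N^{-1/2-\eta}\big). \tag{8}
$$

**Theorem 3.** *Under the hypotheses of Theorem 2, with labels and predictions in $\{\pm1\}$, no efficient predictor guarantees that the fraction of misclassified test samples is at most*

$$
\tfrac13-\eta+d^c\,\mathrm{OPT}^{\log}_{cB}(\Lambda)+(d+\Lambda)^cN^{-\eta}. \tag{9}
$$

Theorems 2 and 3 are proved in Section 5.

*Proof of Theorem 1.*

**Step 1: concentration.** The mean of $N$ i.i.d. vectors of norm at most $C$ deviates from its expectation by at most $C/\sqrt N$ on average. By McDiarmid's inequality, the deviation exceeds $C\rho/2$ with probability at most $\delta/(4M^2)$.

Apply this in Frobenius norm on both batches. Take $C=1/M$ for each matrix $\mathsf x_m\mathsf x_j^T$ with $m,j\in\mathcal R$, and $C=2$ for the outer product of $(\mathsf x,\mathsf y)$ with itself. There are at most $2(M^2+1)\le4M^2$ events. Hence, with probability at least $1-\delta$,

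$$
\|X_mX_j^T-X'_mX_j'^T\|\le N\rho/M\qquad(m,j\in\mathcal R), \tag{10}
$$

and both empirical second-moment matrices of $(\mathsf x,\mathsf y)$ are within $\rho$ of their expectation. For every $w$ supported on $\mathcal R$, it follows that

$$
\big|\|X^Tw\|_N^2-\|X'^Tw\|_N^2\big|\le\frac\rho M\Big(\sum_m\|w_m\|\Big)^2\le\rho\|w\|^2, \tag{11}
$$

$$
\max\big\{\|y-X^Tw\|_N^2,\ \|y'-X'^Tw\|_N^2\big\}\le\mathcal L(w)+\rho(1+\|w\|^2). \tag{12}
$$

The rest of the proof is deterministic.

**Step 2: every expulsion removes a Byzantine client.** For regular $m$, the average $\tau_m$ is a convex combination of messages $\tau_m(v)$. It therefore equals $(X_m^T\bar w_m,X_m'^T\bar w_m,q_m)$ for some $\bar w_m$ with $q_m\ge\|\bar w_m\|^2$. By (2) and Assumption 1, we have $F(\hat\tau_m)\ge0$ and

$$
F(\hat\tau_m)-F(\tau_m)\ge\rho\|\hat w_m-\bar w_m\|^2\ge\rho M\|\hat z'_m-z'_m\|_N^2 .
$$

So regular clients pass (3). For regular $m$ and $j$, (10) bounds the left side of (4) by $(\rho/M)\sqrt{q_mq_j}$, so they pass (4). Consequently there are at most $B+1$ phases, and at most $B$ regular clients are expelled.

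**Step 3: each phase is short.** Define

$$
D=\|u\|_N^2+\sum_{m\in\mathcal A}F(\tau_m)=2\Big\langle y,\sum_{m\in\mathcal A}z_m\Big\rangle_N-\|u\|_N^2-\rho\sum_{m\in\mathcal A}q_m,
$$

and let $G=\sum_{m\in\mathcal A}(F(\hat\tau_m)-F(\tau_m))$. By (3) and Cauchy–Schwarz, $\|\sum_m(\hat z'_m-z'_m)\|_N^2\le G/\rho$. The update in line 4 thus changes $D$ by

$$
\frac\rho2G-\frac{\rho^2}4\Big\|\sum_m(\hat z'_m-z'_m)\Big\|_N^2\ge\frac\rho4G\ge0. \tag{13}
$$

If all pairs pass, summing (4) gives $\|\sum_mz_m\|_N^2\le\|u\|_N^2+\rho\sum_mq_m$. This implies $D\le\|y\|_N^2$.

The quantity $\epsilon=\|y\|_N^2+\rho-D$ starts at no more than $2$, never increases, and is at least $\rho$ whenever all pairs pass. If (5) fails, then $G>\epsilon$, so the update reduces $\epsilon$ to at most $(1-\rho/4)\epsilon$. Since $2(1-\rho/4)^K<\rho$, a phase has at most $K$ rounds with $k\ge K$. It therefore has at most $2K$ rounds.

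**Step 4: the certificate implies accuracy.** Let $w$ be supported on the regular clients that are active at termination, with $\|w\|\le\Lambda$. By (2), the nonnegativity of the Byzantine scores, and (5),

$$
\|u\|_N^2+2\langle y,X^Tw\rangle_N-2\langle u,X'^Tw\rangle_N-\rho\|w\|^2\le\|y\|_N^2+\rho .
$$

Combining this with (11) and then (12) gives

$$
\|u-X'^Tw\|_N^2\le\|y-X^Tw\|_N^2+2\rho\|w\|^2+\rho\le\mathcal L(w)+3\rho(1+\Lambda^2).
$$

Using (12) again,

$$
\|u-y'\|_N^2\le2\|u-X'^Tw\|_N^2+2\|y'-X'^Tw\|_N^2\le4\mathcal L(w)+8\rho(1+\Lambda^2).
$$

Minimizing over $w$ and using Step 2 proves (6).

**Step 5: the case $B=0$.** Let $J(v)=2\langle y,X^Tv\rangle_N-\|X'^Tv\|_N^2-\rho\|v\|^2$ and $J^\star=\max_vJ(v)$. By (11), $J^\star\le1$. In every round,

$$
J(v)\le\|u\|_N^2+\sum_mF(\tau_m(v_m))\le D+G,
$$

so $G\ge J^\star-D$. At least $K$ updates take place, so (13) gives $D\ge J^\star-\rho$ at termination. The output is $u=X'^T\bar w$, and $J(\bar w)\ge D$.

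Put $e=(Xy-X'y')/N$. By Step 1, $\|e\|\le2\rho$. For every $v$,

$$
\|y'-X'^Tv\|_N^2=\|y'\|_N^2-J(v)-\rho\|v\|^2+2v^Te .
$$

At $v=\bar w$, the right side is at most $\|y'\|_N^2-J^\star+5\rho$. At any $v=w$ with $\|w\|\le\Lambda$, the identity and (12) give $\|y'\|_N^2-J^\star\le\mathcal L(w)+3\rho+4\rho\Lambda^2$. Together these prove the last claim. □

**Remark 2** (BIT COMPLEXITY). The inequality $D\ge0$ and the summed pair test give $\|u\|_N\le2$ at every broadcast. Also, $\hat w_m$ is affine in $u$. If the data and $\rho$ lie on a known rational grid, regular messages therefore have prescribed denominators and polynomial length. Treating all other messages as malformed makes Algorithm 1 polynomial-time in the bit model.

**Remark 3** (THE BARRIERS ARE COMPUTATIONAL). Subset comparison in the style of [5, 6] avoids them. Suppose $B<M/2$ is known. Train a model on every set $\mathcal U$ of $M-2B$ clients, and let $p_{\mathcal U}$ be its test prediction. For $|\mathcal S|=M-B$, put $r(\mathcal S,v)=\max_{\mathcal U\subseteq\mathcal S}\|v-p_{\mathcal U}\|_N$. Any two such sets contain a common $\mathcal U$, so

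$$
\|v-v'\|_N^2\le2r(\mathcal S,v)^2+2r(\mathcal S',v')^2 .
$$

For orthonormal vectors $e_{\mathcal S,v}$, the map $\sqrt2\,r(\mathcal S,v)e_{\mathcal S,v}\mapsto v$ is thus $1$-Lipschitz. By Kirszbraun's theorem it extends to the origin, and its value $u$ there satisfies $\|u-y'\|_N^2\le2r(\mathcal R,y')^2$. An unbounded server therefore loses at most a factor $2$ against the subset models, and inherits their statistical rate. For classifiers, taking the sign of $u$ loses at most a factor $8$.

## 5. PROOFS OF THE COMPUTATIONAL LIMITS

We construct data that can be sampled without solving a given SAT instance, but whose true test labels reveal a satisfying assignment. We use three published results.

- **Exact-cover gap** [16, 17]. For every constant $g>1$, a polynomial-time reduction maps a formula to a set system and a polynomially bounded integer $C\ge1$. If the formula is satisfiable, some $C$ of the sets partition the ground set. Otherwise, no collection of fewer than $gC$ sets covers it.
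- **Isolation** [18]. A randomized polynomial-time procedure adds constraints to a satisfiable circuit so that, with inverse-polynomial probability, exactly one solution remains.
- **Limited independence** [19]. One can construct in polynomial time a list of vectors in $\{\pm1\}^p$ such that a uniformly chosen member has unbiased, four-wise independent coordinates.

### 5.1. Hiding bits in a linear system

**Lemma 1.** *Fix an integer $\gamma\ge1$. Suppose we are given a circuit with a unique solution, and a second circuit that maps this solution to $\sigma\in\{0,1\}^p$. In polynomial time we can compute an integer matrix $H$ with $\nu\ge p$ columns, an integer vector $b\ne0$, and a positive integer $\beta$, all polynomially bounded, with the following properties.*

*(i) There is a* key*, that is, a vector $t\in\{0,1\}^\nu$ with $Ht=b$ and at most $\beta$ ones.*

*(ii) Let $E$ be any set of at most $\gamma\beta$ coordinates, and let $i\le p$. As a linear form in $(\zeta,s)\in\mathbb R^\nu\times\mathbb R$, the expression $\zeta_i+\sigma_is$ is a linear combination, with polynomially bounded coefficients, of the entries of $H\zeta+sb$ and the coordinates $\zeta_j$ with $j\notin E$.*

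*(iii) Every key satisfies $t_i=\sigma_i$ for $i\le p$.*

*Proof.* Take a four-wise independent list $g_1,\dots,g_L\in\{\pm1\}^p$ with $L\ge p$, and put $v_\alpha=g_\alpha^T\sigma$. For each $\alpha\le L$ and each integer $v\in[-p,p]$, consider the NP statement that some solution has an image whose inner product with $g_\alpha$ is $v$. By uniqueness, it is true exactly when $v=v_\alpha$.

Apply the exact-cover reduction with gap $48\gamma$ to each statement. Let $C$ be the largest parameter produced. By taking disjoint copies, we may assume that every parameter lies in $[C,2C]$.

The vector $\zeta$ consists of a first block $\zeta^\circ\in\mathbb R^p$, a coordinate $\lambda_{\alpha v}$ for each system, and a coordinate $\xi_{\alpha vS}$ for each set $S$ of that system. Define the entries of $H\zeta+sb$ to be

$$
s+\sum_v\lambda_{\alpha v},\qquad g_\alpha^T\zeta^\circ-\sum_vv\lambda_{\alpha v},\qquad\lambda_{\alpha v}-\sum_{S\ni e}\xi_{\alpha vS}. \tag{14}
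$$

The first two forms occur for each $\alpha$. The third occurs for each element $e$ of each system. Let $\beta=4LC$.

For (i), take $\zeta^\circ=\sigma$ and $\lambda_{\alpha v_\alpha}=1$, let $\xi$ indicate an exact cover in each true system, and set all other coordinates to zero. This gives a key with at most $p+L+2LC\le\beta$ ones.

For (ii), call a form *available* if it is a combination of the stated kind. Call $\alpha$ *bad* if $E$ contains at least $48\gamma C$ of the coordinates $\xi_{\alpha vS}$. At most $L/12$ indices are bad.

Let $\alpha$ be good and $v\ne v_\alpha$. The sets indexed in $E$ fail to cover some element of system $(\alpha,v)$, so the third form in (14) makes $\lambda_{\alpha v}$ available. Adding $v_\alpha$ times the first form to the second gives

$$
g_\alpha^T(\zeta^\circ+s\sigma)-\sum_{v\ne v_\alpha}(v-v_\alpha)\lambda_{\alpha v}.
$$

Hence $g_\alpha^T(\zeta^\circ+s\sigma)$ is available.

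For a unit vector $x$, the average of $(g_\alpha^Tx)^2$ is $1$, and the average of $(g_\alpha^Tx)^4$ is at most $3$. By Cauchy–Schwarz, the bad indices contribute at most $\sqrt{3/12}=1/2$ to the first average. Thus $\sum_{\alpha\text{ good}}g_\alpha g_\alpha^T\succeq(L/2)I$. Inverting this matrix shows that every entry of $\zeta^\circ+s\sigma$ is available.

For (iii), apply (ii) with $E$ equal to the support of $t$, and evaluate at $(\zeta,s)=(t,-1)$. □

### 5.2. The federated instance

Fix a constant $k\ge1$ and a satisfiable formula of size $n$. We will use an integer $W$ equal to a sufficiently large constant power of $n$. Below, "poly" denotes a polynomial in $n$ that does not depend on the choice of $W$, and $o(1)$ refers to $n\to\infty$.

**Levels.** We apply Lemma 1 at $k$ levels, with $\gamma=1+ck$.

- At level $1$, isolate a solution of the formula. The hidden bits are the bits of this solution and their negations.
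- At level $l+1$, isolate a solution $t$ of the circuit that recognizes the keys of level $l$. We call $t$ *the* key of level $l$. The hidden bits of level $l+1$ are the products $t_J=\prod_{j\in J}t_j$ with $1\le|J|\le k$.

At the last level, fix any key. All isolations succeed with probability at least $1/\mathrm{poly}$, and we condition on this event.

Index the hidden bits of all levels by $i$, and write $\sigma_i$ for their values. In a formula involving $i$, the symbols $H,b,t$ refer to its level. We also use $i$ for its coordinate within that level, so that $t_i=\sigma_i$.

**Features.** A sample is generated from an integer *latent point* $\omega=(a,(s_i,\zeta^i)_i)$. Here $a$ and $s_i$ are scalars, and $\zeta^i$ has one entry per column of $H$. Let $\beta_l$ be the parameter of level $l$, and put $\beta_\ast=\prod_l\beta_l$ and $B=k\beta_\ast$. There are two kinds of clients.

- There are $cB+1$ regular clients that each hold the constant $1$, the number $a-\sum_i\zeta^i_i$, and all vectors $H\zeta^i+s_ib$.
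- For each level $l$ and each of its coordinates $j$, there are $\beta_\ast/\beta_l$ clients that each hold $\zeta^i_j$ for all bits $i$ of level $l$. They are Byzantine exactly when the key of level $l$ has $t_j=1$.

There are at most $B$ Byzantine clients, and $d\le\mathrm{poly}$. Define

$$
V(\omega)=a+\sum_i\sigma_is_i,\qquad\pi(\omega)=\big(V(\omega),\,(0,\zeta^i+s_it)_i\big).
$$

**Lemma 2.** *(i) After any $cB$ regular clients are deleted, $V$ is a linear function of the remaining regular features, with coefficient norm at most* poly.

*(ii) The points $\omega$ and $\pi(\omega)$ have the same regular features.*

*Proof.* A client of the first kind survives. At level $l$, at most $\beta_l+cB\beta_l/\beta_\ast=\gamma\beta_l$ coordinates have no surviving regular holder. Since

$$
V=\Big(a-\sum_i\zeta^i_i\Big)+\sum_i(\zeta^i_i+\sigma_is_i),
$$

part (i) follows from Lemma 1(ii). Part (ii) follows from $Ht=b$, $t_i=\sigma_i$, and the fact that $t_j=0$ at every coordinate with a regular holder. □

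All features used below have magnitude at most $W\cdot\mathrm{poly}$. We divide them by a common integer of that order to satisfy Assumption 1.

**Attacks.** The full feature vector determines $\omega$. By Lemma 2(ii), the Byzantine clients can make a test point $\omega$ appear as any $\tilde\omega$ with $\pi(\tilde\omega)=\pi(\omega)$. They will forge only test points, and they will not need the test labels.

Let the true latent law be $P$, let $Q$ be another law, and write $\pi P,\pi Q$ for their images under $\pi$. The *$Q$-attack* draws $\tilde\omega$ from $Q$ conditioned on $\pi(\tilde\omega)=\pi(\omega)$. It keeps $\omega$ if that event has probability zero. This attack preserves $V$. By data processing, the law of the reported test batch is within total variation distance

$$
\mathrm{TV}\big((\pi P)^{\otimes N},(\pi Q)^{\otimes N}\big) \tag{15}
$$

of $Q^{\otimes N}$.

**What remains to be shown.** In each proof, we fix a level-$1$ bit $i$ and sample the predictor's input, up to total variation $o(1)$, without knowing any key or hidden bit. From the output we recover $\sigma_i$ with probability at least $2/3-o(1)$. Repetition and majority voting then recover a satisfying assignment, which can be checked. Repeating the isolations polynomially many times gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

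### 5.3. Least squares: proof of Theorem 2

Take $k=1$. Write $s=s_i$, and set all other $s$-coordinates to zero. Labels are divided by $3W$ to satisfy Assumption 1, so Lemma 2(i) allows $\Lambda=\mathrm{poly}$. We compute errors in the units before this division.

**The factor $4$.** Under $P$, let $s$ be a uniform sign. Independently, let $a$ and all entries of the $\zeta$'s be uniform on $\{-W,\dots,W\}$. The label is $2a+s$. It differs from $2V$ by $(1-2\sigma_i)s=\pm1$, so $\mathrm{OPT}_{cB}(\Lambda)\le1$.

The map

$$
(a,\ s,\ \zeta^i)\mapsto(a+2\sigma_is,\ -s,\ \zeta^i+2st)
$$

is an involution that preserves $\pi$. The attack applies it whenever the image lies in the support of $P$, and otherwise leaves the point unchanged. This permutes the support, so the reported points again have law $P$. The predictor's input can therefore be sampled without knowing $t$.

A point is left unchanged with probability at most $\mathrm{poly}/W$. For every other point, the true label, expressed in the reported coordinates, is

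$$
2\tilde a-\tilde s+4\sigma_i\tilde s. \tag{16}
$$

On unchanged points, (16) is off by $2$. With probability $1-o(1)$, the vector $y'$ is thus within $o(1)$ of the vector (16) in $\|\cdot\|_N$.

Choose $N$ polynomially large so that $W^2(d+\Lambda)^cN^{-\eta}=o(1)$. Then (7) places $u$ within $\sqrt{4-\eta}+o(1)<2$ of the vector (16). The two candidates for this vector, given by $\sigma_i=0$ and $\sigma_i=1$, are at distance $4$. The one nearer to $u$ reveals $\sigma_i$.

**The exponent $1/2$.** Let $\mu$ be the law under which $a$ and the entries of the $\zeta$'s are independent integers, each with mass proportional to $(W^2-x^2)_+^4$. Under $P$, draw from $\mu$, set $s=0$, and use the label $a=V$. Then $\mathrm{OPT}_{cB}(\Lambda)=0$. Under $Q$, draw from $\mu$ and let $s$ be an independent uniform sign.

We have $\pi P=\mu$ and $\pi Q=(\mu_++\mu_-)/2$, where $\mu_\pm$ are the translates of $\mu$ by $\pm(\sigma_i,t)$ in the coordinates $(a,\zeta^i)$. For $A,A'\ge0$,

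$$
0\le\sqrt{\frac{A+A'}2}-\frac{\sqrt A+\sqrt{A'}}2\le\big(A^{1/4}-A'^{1/4}\big)^2 .
$$

Consequently,

$$
\big\|\sqrt{\pi Q}-\sqrt{\pi P}\big\|_2\le\big\|\mu_+^{1/4}-\mu_-^{1/4}\big\|_4^2+\big\|\mu_+^{1/2}+\mu_-^{1/2}-2\mu^{1/2}\big\|_2. \tag{17}
$$

In one dimension, the normalizing constant is $\Theta(W^9)$. The fourth root of the mass function is proportional to $(W^2-x^2)_+$, so its first difference has $\ell_4$ norm $O(W^{-1})$. The square root is proportional to $(W^2-x^2)_+^2$, so its first and second differences have $\ell_2$ norms $O(W^{-1})$ and $O(W^{-2})$.

The vector $(\sigma_i,t)$ has entries in $\{0,1\}$. Telescoping over its coordinates and using the product form of $\mu$ bounds (17) by $\mathrm{poly}/W^2$. Squared Hellinger distance is subadditive over products, so (15) is at most $\sqrt N\,\mathrm{poly}/W^2$. This is $o(1)$ for $N=\lceil W^{4-\eta}\rceil$.

Under the $Q$-attack, the true labels are $\tilde a+\sigma_i\tilde s$. The bound (8) makes the squared error at most

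$$
\mathrm{poly}\cdot W^2N^{-1/2-\eta}\le\mathrm{poly}\cdot W^{-3\eta}=o(1).
$$

The two candidate label vectors are at distance $1$, so the one nearer to $u$ again reveals $\sigma_i$. □

### 5.4. Logistic regression: proof of Theorem 3

We now need $\pi P$ and $\pi Q$ to agree up to an arbitrarily high power of $1/W$. The correction that achieves this depends on the unknown key. The next level lets us apply the correction without knowing that key, at the cost of an error smaller by another factor of order $\mathrm{poly}/W$.

Take $k=\lceil3c/\eta\rceil+1$, $N=\lceil W^{3c/\eta}\rceil$ and $\Lambda=W^2$.

**Measures as polynomials.** Represent a nonnegative latent point by the monomial $Z^a\prod_iY_i^{s_i}\prod_{i,j}U_{ij}^{\zeta^i_j}$. A polynomial is then a signed measure. Its norm $\|\cdot\|_1$, the sum of the absolute values of its coefficients, is submultiplicative. The map $\pi$ acts as the ring homomorphism that fixes $Z$ and every $U_{ij}$ and satisfies

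$$
\pi Y_i=Z^{\sigma_i}\prod_jU_{ij}^{t_j}.
$$

Say that a polynomial has *order $r$* if it can be written as $\sum_\alpha f_\alpha D_\alpha$, where $\sum_\alpha\|f_\alpha\|_1\le\mathrm{poly}$ and each $D_\alpha$ is a product of $r$ factors of the form $U_{ij}-1$. Repeated factors are allowed. Write $f\equiv_rg$ if $f-g$ has order $r$.

Let $A_W(U)=(U+\dots+U^W)/W$, and define the probability law $\mu=\prod_{i,j}A_W(U_{ij})^k$. We have

$$
(U-1)A_W(U)=(U^{W+1}-U)/W. \tag{18}
$$

It follows that $\|f\mu\|_1\le\mathrm{poly}\cdot W^{-k}$ whenever $f$ has order $k$.

**Lemma 3.** *Let $1\le r\le k$, and let $i$ be a bit of level at most $k+1-r$. Without knowing any key or hidden bit, we can compute in polynomial time a polynomial $\Gamma_r(i)$ such that*

$$
\pi\Gamma_r(i)\equiv_r\sigma_i(Z-1)^r,\qquad\Gamma_r(i)\equiv_1(Z-1)^{r-1}(Y_i-1).
$$

*The second relation comes with an explicit representation that has polynomially many terms.*

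*Proof.* For $r=1$, take $\Gamma_1(i)=Y_i-1$. For $r\ge2$, put $D_J=\prod_{j\in J}(U_{ij}-1)$, and let $[J]$ denote the next-level bit whose value is $t_J$. Define

$$
\Gamma_r(i)=(Z-1)^{r-1}(Y_i-1)-\sum_{1\le|J|<r}\Big(\Gamma_{r-1}([J])+(Z-1)\,\Gamma_{r-1}([J\cup\{i\}])\Big)D_J. \tag{19}
$$

The recursion has constant depth, which gives the size bound. The second relation is immediate.

For the first relation, iterate the identity

$$
\prod_jU_{ij}^{t_j}=1+\sum_jt_j(U_{ij}-1)\prod_{j'<j}U_{ij'}^{t_{j'}}.
$$

This gives $\prod_jU_{ij}^{t_j}\equiv_r1+\sum_{1\le|J|<r}t_JD_J$. Indeed, the remainder has at most $\nu^r$ terms, each a monomial times some $D_J$ with $|J|=r$. Since $Z^{\sigma_i}=1+t_i(Z-1)$, we obtain

$$
\pi(Y_i-1)\equiv_r\sigma_i(Z-1)+\sum_{1\le|J|<r}\big(t_J+(Z-1)t_{J\cup\{i\}}\big)D_J. \tag{20}
$$

This proves the case $r=1$. For $r\ge2$, the induction hypothesis shows that the image under $\pi$ of the sum in (19) equals $(Z-1)^{r-1}$ times the sum in (20), up to order $r$. The two sums cancel, leaving $\sigma_i(Z-1)^r$. □

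**The two distributions.** Let $i'$ be the level-$1$ bit with $\sigma_{i'}=1-\sigma_i$. Put $\Gamma=\Gamma_k(i)+\Gamma_k(i')-(Z-1)^k$. By Lemma 3,

$$
\pi\Gamma\equiv_k0,\qquad\Gamma\equiv_1(Z-1)^{k-1}(Y_i+Y_{i'}-1-Z).
$$

Let $h=(1-Z)(1-A_n(Z))^{k-2}$. It is divisible by $(Z-1)^{k-1}$, and the quotient has norm at most poly. Expanding the power and using (18) shows that $h-(1-Z)$ is divisible by $Z$ and has norm $O(1/n)$. Define

$$
\Delta=\frac{h}{(Z-1)^{k-1}}\,\Gamma\,\mu .
$$

Then $\Delta$ has total mass zero, and $\|\pi\Delta\|_1\le\mathrm{poly}\cdot W^{-k}$. Multiplying out $(1-Z)(Y_i+Y_{i'}-1-Z)$ gives

$$
\Delta=(Y_i+Y_{i'}+Z^2)\mu-(1+ZY_i+ZY_{i'})\mu+\Delta_1+\Delta_2 .
$$

Here $\Delta_1=(h-(1-Z))(Y_i+Y_{i'}-1-Z)\mu$, and $\Delta_2$ is $\mu$ times an explicit polynomial of order $1$.

Both $\Delta_1$ and $\Delta_2$ are explicit signed combinations of polynomially many efficiently samplable laws. For $\Delta_1$, the absolute weights sum to $O(1/n)$, and every law is supported on $a\ge1$. For $\Delta_2$, applying (18) once to each term makes the absolute weights sum to at most $\mathrm{poly}/W$.

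Collect the terms of $\Delta_1+\Delta_2$ by sign as $\Delta^+-\Delta^-$, and set

$$
P\propto(1+ZY_i+ZY_{i'})\mu+\Delta^-,\qquad Q\propto(Y_i+Y_{i'}+Z^2)\mu+\Delta^+.
$$

The two unnormalized measures differ by $\Delta$ and have the same mass $3+o(1)$. Both laws can be sampled efficiently, up to exponentially small error. The distance (15) is at most $N\cdot\mathrm{poly}\cdot W^{-k}=o(1)$.

**The benchmark vanishes.** Under $P$, assign the label $-1$ to the component $1\cdot\mu$, and $+1$ to every other component. On the first component, $V=0$. On every other component that does not come from $\Delta_2$, we have $V\ge a\ge1$. On the components from $\Delta_2$, we have $V\ge0$.

Thus $\mathsf y(2V-1)\ge1$ except with probability $\mathrm{poly}/W$, and $\mathsf y(2V-1)\ge-1$ always. By Lemma 2(i), the score $(2V-1)\ln W$ remains available after any $cB$ deletions. Its coefficient norm in the rescaled features is at most $\mathrm{poly}\cdot W\ln W\le\Lambda$. Therefore

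$$
\mathrm{OPT}^{\log}_{cB}(\Lambda)\le\frac{1+\mathrm{poly}\cdot\ln(1+W)}{W},
$$

and the bound (9) equals $1/3-\eta+o(1)$.

**Recovering the bit.** The $Q$-attack preserves $V$. With probability $1-o(1)$, the true labels therefore equal $\operatorname{sign}(2V(\tilde\omega)-1)$ on all but an $o(1)$ fraction of the test points. With probability at least $2/3-o(1)$, a predictor that guarantees (9) disagrees with these signs on at most a fraction $1/3-\eta+o(1)$. By (15), the same holds when we sample the test batch directly from $Q$.

With probability $1-o(1)$, a fraction at least $2/3-o(1)$ of that batch comes from $Y_i\mu$ or $Y_{i'}\mu$. On these components, $V$ equals $\sigma_i$ and $1-\sigma_i$, respectively. Each prediction on such a point is a vote for $\sigma_i$, and fewer than half of these votes are wrong. The majority reveals $\sigma_i$. □

## 6. CONCLUSION AND FUTURE WORK

The two standard losses of vertical FL behave very differently when Byzantine clients attack both training and inference. For least squares, pairwise tests give a polynomial-time method with factor $4$ and rate $N^{-1/2}$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, both are optimal, and logistic regression admits no efficient constant-factor guarantee.

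Our method predicts a batch of samples, and its factor multiplies the whole benchmark risk, including label noise. The lower bounds concern worst-case distributions, and we report no experiments. It remains open to answer queries one at a time with the same factor, and to identify natural distributions on which robust logistic regression is tractable.
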